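# Optimal Pointwise Estimation of Linear Functionals in High Dimensional Linear Models: Arbitrary Bases and All Degrees of Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear functional $\beta^\top x$ of a high dimensional regression vector can be estimated without estimating $\beta$. Zhao, Zhou and Liu (2024) expand the remaining part of the regression function in a basis $\Gamma$. Their main theorem bounds the error of an $\ell_1$ penalized estimator when the coefficients lie in a sufficiently small $\ell_q$ ball, $0\le q\le1$. We remove the restriction on the radius and obtain error bounds with matching lower bounds. For an arbitrary, even singular, $\Gamma$ and sub-Gaussian errors, the minimax error is a randomized modulus of continuity, up to constants. For an orthogonal $\Gamma$ and normal errors, we characterize all the sparsity-based bounds that one estimator can satisfy on a single event of high probability. We also find the minimax rate over each $\ell_q$ ball, which a bisection algorithm attains without knowing the radius. On designs covered by the earlier theorem, the error of the penalized estimator can exceed ours by a factor of order $n^{1/4}$.

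**Keywords:** Adaptation, approximate sparsity, linear functional, minimax rate, modulus of continuity

## 1 Introduction

Regression problems with more predictors than observations often have a single number as their target, such as a coefficient, a contrast, or the mean response of a new subject. Each has the form $\gamma_x=\beta^\top x$. When $\beta$ is sparse and the design is well conditioned, $\gamma_x$ can be estimated by correcting the bias of the LASSO (Zhang and Zhang, 2014; Cai and Guo, 2017).

Zhao, Zhou and Liu (2024), abbreviated as ZZL, proposed a method that also applies to a dense $\beta$. They rewrite the regression with one parameter proportional to $\gamma_x$ and $n$ nuisance coefficients in a basis $\Gamma$. These coefficients can be approximately sparse because the eigenvalues of the design decay, or because a good initial estimator is available. Theorem 1 of ZZL, on which their other results rest, bounds the error of the LASSO in this model. It assumes normal errors, restricts the size of the coefficients, and has no accompanying lower bound.

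A simple design shows how much can be lost. Suppose that half of the information on $\gamma_x$ lies in $\sqrt n$ coordinates and the other half is spread evenly. If the nuisance occupies those $\sqrt n$ coordinates, the penalized estimator has an error of order at least $n^{-1/4}\sqrt{\log n}$, although $n^{-1/2}\sqrt{\log n}$ is attainable (Proposition 2).

Several lines of work concern optimality in related models. Over convex classes, including $q=1$, the minimax error is given by the modulus of continuity (Donoho, 1994). This can fail without convexity (Cai and Low, 2004). Sharp rates for functionals of a directly observed sparse mean were obtained by Collier et al. (2017) and Xie and Huang (2025). Juditsky and Nemirovski (2026) give computable bounds for exactly sparse signals and arbitrary designs, optimized within a family of polyhedral estimates.

The closest result to our Section 3.3 is that of Kotekal and Gao (2025). They find the minimax rate for a normal location with sparse mean shifts, and credit part of it independently to Carpentier and Verzelen. This is the transformed model with $q=0$, $\Gamma=I_n$ and a constant regressor. Diakonikolas et al. (2026) treat contaminated responses under a random design. To our knowledge, no sharp result was available in the setting of ZZL for $0<q<1$, or for a general $\Gamma$.

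Our starting point is that a sparse nuisance hides a change in $\gamma_x$ best when it is random and agrees with that change only on average. This leads to three results.

First, we allow the nuisance in the modulus of continuity to be random. The resulting quantity is the minimax error under sub-Gaussian errors for every $\Gamma$, with no condition on eigenvalues or on the radius. Under normal errors, it is the best bound that can hold on a symmetric convex set of error vectors, which is how bounds for penalized estimators are usually derived.

Second, we consider all values of $q$ at once, as the bound of ZZL does. For orthogonal $\Gamma$ and normal errors, we give a necessary and sufficient condition for a sparsity-based bound to hold on a single event. Optimality for all $q$ together is possible for some designs and fails by a polynomial factor for others.

Third, in the same setting, we determine the minimax rate over each $\ell_q$ ball, including its logarithmic factors and its dependence on the confidence level.

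Section 2 introduces the framework and the algorithm. Section 3 states the main results, Section 4 applies them to specific designs, and Section 5 discusses their limits. All proofs are in the Supplementary Materials that follow the references.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms, and $\|v\|_{(q)}=\sum_i|v_i|^q$ with $0^0=0$. The letters $c,C$ denote positive universal constants. Constants in $\asymp$ may depend on $q$. The vector $G$ is $N(0,I_n)$, $\phi$ is the standard normal density, and $[v]_a=\max\{-a,\min(v,a)\}$. Throughout, $0<\delta\le1/20$ and $L=\log(1/\delta)$. The confidence level of ZZL corresponds to $\delta\asymp n^{-3}$.

## 2 A framework for optimal pointwise estimation

### 2.1 The transformed model

Let $\mathbf Y=\mathbf X\beta+\varepsilon$, where $(x,\mathbf X)$ is fixed, $\mathbf Xx\ne0$, and the errors have known scale $\sigma$. Let $Q_x=I_p-xx^\top/\|x\|^2$, and let $\Gamma\in\mathbb R^{n\times n}$ be invertible with unit columns. The model of ZZL is

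$$\mathbf Y/\sigma=\alpha z+\Gamma\theta+\xi,\tag{2.1}$$

where

$$z=\frac{\mathbf Xx}{\|\mathbf Xx\|},\qquad \alpha=\frac{\|\mathbf Xx\|}{\sigma\|x\|^2}\,\gamma_x,\qquad \theta=\frac{\Gamma^{-1}\mathbf XQ_x\beta}{\sigma},\qquad \xi=\frac\varepsilon\sigma .$$

We work in units of the noise, so our $(\alpha,\theta)$ is $\sqrt n/\sigma$ times theirs. If $\mathbf XQ_x$ has rank $n$, every $(\alpha,\theta)$ arises from some $\beta$. Lower bounds in (2.1) then apply to the original regression.

Put $\Lambda=a_0\sqrt{\log n}$ with $a_0\ge2$. The estimator $\hat\alpha_{\rm ZZL}$ is the first coordinate of a minimizer of $\|\mathbf Y/\sigma-az-\Gamma\vartheta\|^2+\Lambda(|a|+\|\vartheta\|_1)$. Let $s=(|\alpha|^q+\|\theta\|_{(q)})\Lambda^{-q}$. Theorem 1 of ZZL states that, for normal errors and with probability $1-O(n^{-3})$,

$$|\hat\alpha_{\rm ZZL}-\alpha|\le\tfrac54\Lambda+C_\kappa\Lambda\min\{\sqrt s\,\|\Gamma^\top z\|,\ s\|\Gamma^\top z\|_\infty\}.\tag{2.2}$$

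It requires a sparsity condition, which for orthogonal $\Gamma$ reads $s=O(\|\Gamma^\top z\|_1^2)$.

**Remark 1.** *The constant $C_\kappa$ must depend on the design. Take $\Gamma=I_n$ and $z\propto(1,D/n,\dots,D/n)$ with $D$ a large constant. With $t=\sqrt n/D$, the parameters $(0,0)$ and $(t,-tz_1e_1)$ both satisfy the sparsity condition for $q=0$. Their mean vectors are at distance at most $1$, so no estimator has error $o_p(\sqrt n)$ at both.*

### 2.2 A randomized modulus of continuity

Let $\mathcal S$ be the set of laws satisfying $Ee^{h^\top\xi}\le e^{\|h\|^2/2}$ for all $h\in\mathbb R^n$. It contains $N(0,I_n)$ and allows dependent or heteroscedastic errors. Write

$$\mathcal W_t(R)=\{tz-\Gamma\theta:\ \|\theta\|_{(q)}\le R\}.$$

The *randomized modulus* $\Omega(R)$ is the supremum of those $t\ge0$ for which some random vector $W$ with values in $\mathcal W_t(R)$ satisfies

$$Ee^{h^\top W}\le(3/\delta)\,e^{\|h\|^2/2}\quad\text{for all }h\in\mathbb R^n.\tag{2.3}$$

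For a nonrandom $W$, this says $\|W\|^2\le2\log(3/\delta)$, which defines the ordinary modulus. The two moduli agree for $q=1$ by Jensen's inequality. Since (2.3) is preserved when $W$ is shrunk, $\Omega(2R)\le2^{1/q}\Omega(R)$ for $q>0$.

### 2.3 Explicit quantities for an orthogonal basis

When $\Gamma$ is orthogonal, multiplying (2.1) by $\Gamma^\top$ and renaming the error gives

$$y=\alpha b+\theta+\xi,\qquad b=\Gamma^\top z.\tag{2.4}$$

Both $N(0,I_n)$ and $\mathcal S$ are invariant under rotation, so we may assume $b_1\ge\dots\ge b_n\ge0$. Our results for (2.4) hold for every $b\ne0$, whatever its norm. Terms with $b_i=0$ are read as zero. For $u,\tau>0$, define

$$\rho^+(u)=\max\{u,\log^{1/2}(e+1/u)\},\qquad \rho^-_\tau(u)=\max\{u,\log^{-1/2}(e+u/\tau)\},$$

$$F^+_\tau(u)=\min\{u^2,\tau u\,\rho^+(u)^{q-1}\},\qquad F^-_\tau(u)=\min\{u^2,\tau u\,\rho^-_\tau(u)^{q-1}\},$$

$$t^\pm_D(R)=\sup\Big\{t>0:\ \sum_iF^\pm_{L/R}(tb_i)\le DL\Big\}.\tag{2.5}$$

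The two terms of $F^\pm_\tau$ describe two ways of treating a shift $u$ in one coordinate. It can be left visible, contributing information $u^2$. Or it can be hidden by a nuisance of height $\rho$ that occurs with probability $u/\rho$, using $u\rho^{q-1}$ of the radius.

The functions $F^\pm_\tau(u)$ are continuous and nondecreasing in $u$ and in $\tau$. For $a\ge1$ they satisfy $F^\pm_\tau(au)\ge a^qF^\pm_\tau(u)$ and $F^\pm_{a\tau}(au)\ge aF^\pm_\tau(u)$. Hence $t^\pm_{aD}(R)\le a\,t^\pm_D(aR)$ for all $q$, and $t^\pm_D(R)\asymp t^\pm_1(R)$ for fixed $D$ when $q>0$.

### 2.4 A bisection estimator

Let $\omega=1/\{2\rho^-_\tau(u)\}$ and consider the score

$$\psi_{u,\tau}(v)=\frac{F^-_\tau(u)}{4\omega u}\,e^{\omega^2/2}\sin(\omega v).$$

Dividing a trigonometric statistic by the normal characteristic function follows Jin and Cai (2007) and Kotekal and Gao (2025). Here each coordinate has its own frequency and weight.

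> **Algorithm 1: Estimator of $\alpha$ in (2.4), given $q$, $\delta$ and an integer $N$**
>
> 1. Set $\ell_j=2^j\sqrt{24L}/\|b\|$. For $1\le j\le N$, solve $\sum_iF^-_{\tau_j}(\ell_jb_i)=24L$ for $\tau_j$, and put $T_j(a)=\sum_i\psi_{\ell_jb_i,\tau_j}(y_i-ab_i)$.
> 2. Start from $c_N=0$. For $j=N,\dots,1$, set $c_{j-1}=c_j+2\ell_j$ if $T_j(c_j+\ell_j)>0$. Otherwise set $c_{j-1}=c_j-2\ell_j$ if $T_j(c_j-\ell_j)<0$, and $c_{j-1}=c_j$ if not.
> 3. Return $\hat\alpha=c_0$.

The equation in Step 1 has a solution because its left side increases continuously from $0$ to $\ell_j^2\|b\|^2>24L$.

## 3 Properties of the estimators of $\alpha$

### 3.1 A sharp result with a generic $\Gamma$

Let $M(R)$ be the infimum of those $r$ for which some estimator satisfies $P(|\hat\alpha-\alpha|\le r)\ge1-\delta$ for every $\alpha\in\mathbb R$, every $\|\theta\|_{(q)}\le R$ and every error law in $\mathcal S$.

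**Theorem 1.** *In model (2.1), let $z$ be any vector, $\Gamma$ any matrix, $q\in[0,1]$ and $R>0$.*

*(1) For every $t>\Omega(2R)$ there are an estimator and a symmetric convex set $K$, with probability at least $1-\delta$ under each law in $\mathcal S$, such that $|\hat\alpha-\alpha|\le2t$ whenever $\xi\in K$ and $\|\theta\|_{(q)}\le R$.*

*(2) It holds that $\Omega(R)/14\le M(R)\le2\Omega(2R)$. In particular, $M(R)\asymp\Omega(R)$ for $q>0$.*

*(3) Let $K$ be any closed symmetric convex set with $P(G\in K)\ge1-\delta$. If an estimator has error at most $r$ whenever $\xi\in K$ and $\|\theta\|_{(q)}\le R$, then $r\ge c\,\Omega(R)$.*

Part (3) applies to every analysis based on an event such as $\{\|(z,\Gamma)^\top\xi\|_\infty\le\Lambda\}$. The comparison with (2.2) can also be made directly.

**Corollary 1.** *Let $Z=(z,\Gamma)\in\mathbb R^{n\times(n+1)}$ have unit columns. Put $\Lambda_\delta^2=2\log\{(6n+12)/\delta\}$, $s=\max(1,R\Lambda_\delta^{-q})$, and*

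$$\kappa=\min\{\|Zd\|:\ \|d\|=1,\ \|d\|_1\le3\sqrt s\}.$$

*If $\kappa>0$, then*

$$\Omega(R)\le\Lambda_\delta\inf_{v^\top z=1}\Big[\|v\|+6\kappa^{-2}\min\{\sqrt s\,\|\Gamma^\top v\|,\ s\|\Gamma^\top v\|_\infty\}\Big].$$

The choice $v=z$ gives a bound of the form (2.2), with the dependence on the design made explicit. Other choices play the role of the score vector of Zhang and Zhang (2014). For an orthogonal basis, the modulus can be evaluated with no restricted eigenvalue $\kappa$.

**Proposition 1.** *In model (2.4), $t^+_{1/2}(R)\le\Omega(R)\le t^+_{10}(R)$.*

### 3.2 All degrees of sparsity at once

The estimator in Theorem 1 depends on $(q,R)$, whereas (2.2) holds for whichever $q$ is most favourable. To describe all bounds of the latter kind, define the *sparsity profile*

$$k_\theta(\lambda)=\sum_i\min(|\theta_i|,\lambda),\qquad\lambda\ge0.$$

It belongs to the cone $\mathcal P$ of concave nondecreasing functions vanishing at $0$, which we order pointwise. Its initial slope is $\|\theta\|_{(0)}$, its limit is $\|\theta\|_1$, and

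$$\|\theta\|_{(q)}=q(1-q)\int_0^\infty k_\theta(\lambda)\lambda^{q-2}\,d\lambda,\qquad0<q<1.\tag{3.1}$$

Thus any nondecreasing function of all the radii $\|\theta\|_{(q)}$ is a nondecreasing function of $k_\theta$.

Call $B(\theta)$ a *uniform bound* in (2.4) if there are an estimator and a set $A$ with $P(G\in A)\ge1-\delta$ such that $|\hat\alpha-\alpha|\le B(\theta)$ for all $\alpha$, all $\theta$ and all $\xi\in A$. The set $A$ need not be convex. Finally, define the *critical profile*

$$\Delta_t(\lambda)=\sum_{i\le m(t)}\min\{tb_i,\ \lambda,\ tb_i\lambda\},\qquad m(t)=\min\Big\{m\ge0:\ t^2\sum_{i>m}b_i^2\le L\Big\}.$$

**Theorem 2.** *Let $\delta\le1/n$ and let $r:\mathcal P\to[0,\infty]$ be nondecreasing. Consider the condition*

$$r(k)+r(k')\ge t\quad\text{whenever } t>0,\ k,k'\in\mathcal P\text{ and }k+k'\ge\Delta_t.\tag{3.2}$$

*(1) If $r$ satisfies (3.2), then $48\,r(5k_\theta)$ is a uniform bound.*

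*(2) If $r(k_\theta)$ is a uniform bound, then $k\mapsto4r(4k)$ satisfies (3.2).*

In words, two values of $\alpha$ at distance of order $t$ can be confused precisely when their nuisance profiles together cover $\Delta_t$. Condition (3.2) is an analogue of the between-class modulus of Cai and Low (2005).

For a single ball with $q>0$, take $r$ constant on the ball and infinite outside. By the linearity of (3.1), the best uniform error has the order

$$\sup\Big\{t:\ \sum_{i\le m(t)}\min\{tb_i,(tb_i)^q\}\le R\Big\}.\tag{3.3}$$

Another choice of $r$ gives an estimator that needs neither $q$ nor $R$.

**Corollary 2.** *Let $\delta\le1/n$. There is an estimator, depending only on $(b,\delta)$, with the following uniform bound. If at least $n/2$ entries of $b$ are at least $b_*>0$, then whenever $k_\theta(1)<n/40$,*

$$|\hat\alpha-\alpha|\le\frac C{b_*}\Big(\sqrt{\frac Ln}+\frac{k_\theta(1)}n\Big)\le\frac C{b_*}\Big(\sqrt{\frac Ln}+\min_{0\le q\le1}\frac{\|\theta\|_{(q)}}n\Big).$$

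Unlike (2.2), this bound is unaffected by the largest entries of $b$.

### 3.3 The minimax rate under normal errors

A further gain is possible when the event of high probability may depend on the parameter.

**Theorem 3.** *In model (2.4), let $\xi\sim N(0,I_n)$, $q\in[0,1]$ and $R>0$.*

*(1) If $N\le1/\delta$, $|\alpha|\le4\ell_N$ and $\|\theta\|_{(q)}\le R$, then Algorithm 1 satisfies $|\hat\alpha-\alpha|\le8\,t^-_{24}(R)$ with probability at least $1-\delta$.*

*(2) There is a universal $D_0>0$ with the following property. For $0<t<t^-_{D_0}(R)$, no estimator satisfies $P(|\hat\alpha-\alpha|<t/2)\ge1-\delta$ for all $\alpha\in\{0,t\}$ and $\|\theta\|_{(q)}\le R$.*

For $q>0$, the minimax error over $|\alpha|\le4\ell_N$ therefore has the order $\min\{t^-_1(R),\ell_N\}$, and adaptation to $R$ costs only a constant. ZZL also assume that the target is bounded. With $\delta=n^{-3}$, our bound on it may be as large as $2^{n^3}$.

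## 4 Results for specific designs

In this section, $\delta=n^{-3}$ and $n$ is large.

### 4.1 Three fixed designs

**Example 1 (equal entries).** Let $b_i=n^{-1/2}$, $0<q<1$ and $R=n^\eta$ with $\eta\in(1/2,1)$ fixed. Solving (2.5) and (3.3) gives Table 1. The ordinary modulus is only $O\{\sqrt L+\sqrt n(R/n)^{1/q}\}$, so randomization changes it by a power of $n$.

*Table 1: Orders of the error in Example 1*

| Quantity | Order |
|---|---|
| Bound (2.2) | $Rn^{-1/2}(\log n)^{(1-q)/2}$ |
| Minimax error, sub-Gaussian errors | $Rn^{-1/2}(\log n)^{(1-q)/2}$ |
| Best uniform bound, normal errors | $Rn^{-1/2}$ |
| Minimax error, normal errors | $Rn^{-1/2}(\log n)^{-(1-q)/2}$ |

**Example 2 (two levels).** Let $m=\lfloor\sqrt n\rfloor$. Set $b_i=(2m)^{-1/2}$ for $i\le m$ and $b_i=\{2(n-m)\}^{-1/2}$ otherwise. Take $\alpha=0$ and $\theta_i=2\Lambda\,1\{i\le m\}$. Since $\|b\|_1^2\asymp n$, the sparsity condition of ZZL holds for every $q$.

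**Proposition 2.** *In Example 2 with normal errors, $\hat\alpha_{\rm ZZL}\ge\Lambda\sqrt{m/8}$ with probability tending to one. The estimator in Corollary 2 has error $O(\sqrt{\log n})$ with probability at least $1-n^{-3}$.*

The loss of $n^{1/4}$ is thus a property of the penalized estimator itself.

**Example 3 (no simultaneous optimality).** Let $b=(n^2,1,\dots,1)$. Over $\|\theta\|_1\le n$, the estimator $y_1/n^2$ has error $O(1/n)$. Over $\|\theta\|_{(0)}\le1$, Corollary 2 gives $O(\sqrt{\log n/n})$. However, the parameters $\alpha=0$, $\theta=(0,1,\dots,1)$ and $\alpha=1$, $\theta=-n^2e_1$ have the same mean. No estimator has error below $1/2$ on both classes. This is why Theorem 2 describes a family of bounds rather than one best bound.

### 4.2 Error of $\hat\gamma_x$ with the eigenvector basis

Let $\Gamma_{\rm eg}$ be the matrix of eigenvectors of $\mathbf XQ_x\mathbf X^\top$, as in ZZL. Write $R_q=(\sigma/\sqrt n)^q\|\theta\|_{(q)}$ for the nuisance radius in their units.

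**Proposition 3.** *Let the rows of $\mathbf X$ be i.i.d. $N(0,\Sigma)$ with $\Sigma$ invertible, independent of $\varepsilon\sim N(0,\sigma^2I_n)$. Take $\Gamma=\Gamma_{\rm eg}$ and $\hat\gamma_x=\sigma\|x\|^2\hat\alpha/\|\mathbf Xx\|$, with $\hat\alpha$ from Corollary 2. With probability at least $1-n^{-3}-e^{-0.18n}$, simultaneously for all $q\in[0,1]$ with $\|\theta\|_{(q)}<n/40$,*

$$|\hat\gamma_x-\gamma_x|\le C\sqrt{x^\top\Sigma^{-1}x}\,\Big(\sigma\sqrt{\frac{\log n}n}+\sigma^{1-q}n^{q/2-1}R_q\Big).$$

Suppose that $x$ is a fixed sparse vector and $x^\top\Sigma^{-1}x$ is bounded. For bounded $R_q$, Proposition 5 of ZZL gives the rate $(\log n/n)^{1/2-q/4}$. Proposition 3 gives $(\log n/n)^{1/2}$, and keeps this rate while $R_q=O(n^{(1-q)/2})$.

## 5 Discussion

We have replaced the bound (2.2) by bounds that need no sparsity condition and are sharp for each design, in the senses stated in Theorems 1–3. For $q=0$, the upper and lower bounds involve radii that differ by a constant factor, which matters near the limit of identifiability.

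Two questions remain open here. For a general $\Gamma$ and exactly normal errors, Theorem 1 proves optimality only among bounds that hold on symmetric convex events, and we do not determine the minimax rate. In addition, the estimators in Theorems 1 and 2 are not claimed to be efficiently computable, in contrast to Algorithm 1.

# Supplementary Materials

We use Gaussian concentration in the following standard form. If $f$ is $l$-Lipschitz, then $Ee^{f(G)-Ef(G)}\le e^{l^2/2}$, $P\{f(G)\le Ef(G)-v\}\le e^{-v^2/(2l^2)}$ for $v>0$, and the mean and median of $f(G)$ differ by at most $l$.

## A Proofs for Section 3.1

### A.1 Proof of Theorem 1

The set $K$ comes from a mixture of exponentials (Robbins, 1970), selected by a duality argument of the kind studied by Larsson et al. (2025). The lower bound lets the error imitate the signal, as in Comminges et al. (2021).

*Part (1).* Put $g_h(w)=e^{h^\top w-\|h\|^2/2}$ and $\mathbb B=\{w:\|w\|^2\le3n/\delta\}$. The set $\mathcal V=\mathcal W_t(2R)\cap\mathbb B$ is compact. For $q=0$ this holds because $\mathcal W_t(2R)$ is a finite union of affine spaces. If $\mathcal V$ is empty, put $f=1$.

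Otherwise, since $t>\Omega(2R)$, every probability measure $\mu$ on $\mathcal V$ has $\int g_h\,d\mu>3/\delta$ for some $h$. By weak compactness, finitely many vectors $h_1,\dots,h_J$ suffice for all $\mu$. The compact convex set of vectors $(\int g_{h_j}d\mu)_{j\le J}$ is then disjoint from $(-\infty,3/\delta]^J$. Strict separation gives probability weights $\pi_j$ such that $f=\sum_j\pi_jg_{h_j}>3/\delta$ on $\mathcal V$.

In both cases let

$$K=\{w\in\mathbb B:\ f(w)\le3/\delta,\ f(-w)\le3/\delta\}.$$

This set is compact, symmetric, convex and disjoint from $\mathcal W_t(2R)$. Under any law in $\mathcal S$, $Ef(\pm\xi)\le1$ and $E\|\xi\|^2\le n$. Markov's inequality gives $P(\xi\notin K)\le\delta$.

Call $a$ feasible if $\mathbf Y/\sigma-az-\Gamma\vartheta\in K$ for some $\|\vartheta\|_{(q)}\le R$. If $a$ and $a'$ are feasible, with corresponding $\vartheta$ and $\vartheta'$, then

$$\tfrac12\{(a-a')z+\Gamma(\vartheta-\vartheta')\}\in K.$$

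If $|a-a'|\ge2t$, multiplying by $2t/(a-a')$ would give a point of $K\cap\mathcal W_t(2R)$. So the feasible set, which is closed, has diameter at most $2t$. Let $\hat\alpha$ be its largest point, or $0$ if it is empty. When $\xi\in K$, the true $\alpha$ is feasible.

*Part (2).* The upper bound follows from (1). For the lower bound, let $W\in\mathcal W_t(R)$ satisfy (2.3). Let $B$ be independent of $W$, equal to $1$ and $-1$ with probability $2\delta$ each, and to $0$ otherwise. Put $\xi^*=BW/7$. Then

$$Ee^{h^\top\xi^*}=1+4\delta E\{\cosh(h^\top W/7)-1\}.$$

We use $\cosh(av)-1\le a^2\cosh v$ for $0\le a\le1$. For $\|h\|\ge1$, take $a=1/7$ to bound the display by $1+\frac14e^{\|h\|^2/2}$. For $\|h\|\le1$, take $a=\|h\|/7$ to bound it by $1+\frac14e^{1/2}\|h\|^2$. Both bounds are at most $e^{\|h\|^2/2}$, so the law of $\xi^*$ is in $\mathcal S$.

Suppose that an estimator attains an error $r<t/14$. The zero error belongs to $\mathcal S$, and for $w\in\mathcal W_t(R)$ the vector $w/7$ is a noiseless observation with $\alpha=t/7$. Hence $\hat\alpha(w/7)>t/14$. Under $(\alpha,\theta)=(0,0)$ and the error $\xi^*$, the estimator then fails with probability at least $2\delta$, a contradiction.

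*Part (3).* Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1) gives the following. For a law in $\mathcal S$, a bounded symmetric set $T$ and $v>0$, with probability at least $1-2e^{-v^2}$,

$$\sup_{h\in T}h^\top\xi\le C\Big(E\sup_{h\in T}h^\top G+v\sup_{h\in T}\|h\|\Big).$$

Take $T$ to be the polar of $K$. Each $h\in T$ has $P(|h^\top G|>1)\le\delta$, so $\|h\|\le C/\sqrt L$. The median of $\sup_Th^\top G$ is at most $1$, so its mean is at most $C$. With $v^2=\log(2/\delta)$ we obtain $P(\xi^*\in C'K)\ge1-\delta$ for a universal $C'\ge1$.

Since $P(B=1)=2\delta$, some $w\in\mathcal W_t(R)$ has $w/(7C')\in K$. This vector is an observation with $(\alpha,\theta)=(0,0)$ and error in $K$. It is also a noiseless observation with $\alpha=t/(7C')$. Thus $r\ge t/(14C')$. ∎

### A.2 Proof of Corollary 1

If $W\in\mathcal W_t(R)$ satisfies (2.3), then $P(h^\top W>\Lambda_\delta)\le1/(2n+4)$ for each unit vector $h$. A union bound over $2n+3$ directions gives a point $w=Zd$, with $d=(t,-\theta)$ and $\|\theta\|_{(q)}\le R$, such that $\|Z^\top w\|_\infty\le\Lambda_\delta$ and $v^\top w\le\Lambda_\delta\|v\|$.

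At most $s$ of the $|\theta_i|$ exceed $\Lambda_\delta$, and the others sum to at most $s\Lambda_\delta$. Hence $\|d\|_1\le\sqrt{2s}\|d\|+s\Lambda_\delta$. If $\|d\|\ge\sqrt s\Lambda_\delta$, then $\|d\|_1\le3\sqrt s\|d\|$ and

$$\kappa^2\|d\|^2\le\|w\|^2\le\Lambda_\delta\|d\|_1\le3\sqrt s\Lambda_\delta\|d\|.$$

As $\kappa\le1$, in all cases $\|d\|\le3\sqrt s\Lambda_\delta/\kappa^2$ and $\|d\|_1\le6s\Lambda_\delta/\kappa^2$. Now apply Hölder's inequality in $t=v^\top w+(\Gamma^\top v)^\top\theta$. ∎

### A.3 Proof of Proposition 1

Write $u_i=tb_i$, $\rho_i=\rho^+(u_i)$, $\tau=L/R$, $F_i=F^+_\tau(u_i)$ and $H=\sum_iF_i$.

*Upper bound.* Let $W=u-\theta\in\mathcal W_t(R)$ satisfy (2.3). Put $\kappa_i=F_i/u_i\le u_i$ and $A_i=2\rho_i$. We have

$$u_i=W_i+(-W_i-A_i)_++\min(\theta_i,A_i+u_i),\qquad \kappa_i\min(|\theta_i|,3\rho_i)\le3\tau|\theta_i|^q.$$

Multiply the identity by $\kappa_i$ and sum over $i$. Since $e^{\kappa v_+}\le1+(\kappa/A)e^{Av}$ for $0\le\kappa\le A$, we get

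$$e^{H-3L}\le\prod_ie^{\kappa_iW_i}\Big\{1+\frac{\kappa_i}{A_i}e^{-A_iW_i-A_i^2}\Big\}.$$

The right side is a positive combination of functions $e^{h^\top W}$. By (2.3), its mean is at most

$$\frac3\delta\prod_ie^{\kappa_i^2/2}\Big(1+\frac{\kappa_i}{A_i}e^{-A_i^2/2}\Big)\le\frac3\delta e^{0.55H}.$$

Here we used $\kappa_i^2\le F_i$, $A_i\ge2$ and $e^{-A_i^2/2}\le(e+1/u_i)^{-2}\le u_i/(4e)$. Hence $0.45H\le4L+\log3$, which gives $H\le10L$.

*Lower bound.* Suppose $H\le L/2$. Set $\theta_i=0$ if $F_i=u_i^2$. For the other indices, let $\theta_i=\rho_i$ with probability $p_i=u_i/\rho_i$ and $\theta_i=0$ otherwise, independently. For these indices $Ee^{h(u_i-\theta_i)}\le e^{h^2/2}$, as we now check.

This is trivial if $\rho_i=u_i$, and follows from Hoeffding's lemma if $\rho_i\le2$. In the remaining case $u_i<1/50$, so $\rho_i^2\le2\log(1/u_i)\le2\log\{(1-p_i)/p_i\}$. It then follows from the inequality of Kearns and Saul (1998): a Bernoulli variable $B$ with mean $p<1/2$ satisfies

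$$\log Ee^{h(B-p)}\le\frac{(1-2p)h^2}{4\log\{(1-p)/p\}}.$$

For the indices with $F_i=u_i^2$, use $h_iu_i\le(h_i^2+F_i)/2$. Together these bounds give $Ee^{h^\top(u-\theta)}\le e^{L/4+\|h\|^2/2}$. Also $E\|\theta\|_{(q)}\le H/\tau\le R/2$. Conditioning on $\|\theta\|_{(q)}\le R$ therefore costs a factor of at most $2$, and (2.3) holds. ∎

## B Proofs for Section 3.2

**Lemma B.1.** *If $\delta\le1/n$, there is an open set $A$ with $P(G\in A)\ge1-\delta$ such that $v=48tb+\xi'-\xi$ satisfies $k_v\ge\Delta_t/5$ for all $\xi,\xi'\in A$ and $t>0$.*

*Proof.* Fix $m$ with $b_m>0$ and an integer $j\ge0$. Put $t_{mj}=2^j(L/\sum_{i\ge m}b_i^2)^{1/2}$, $u=t_{mj}b$ and $\rho_i=\max(u_i,1)$. For $\lambda\in\{1,\rho_1,\dots,\rho_m\}$, define

$$S=\sum_{i\le m}\min(u_i,\lambda),\qquad\tau=\frac{4^jL}S,\qquad\kappa_i=\min\Big\{u_i,\tau,\frac{\tau\lambda}{\rho_i}\Big\},\qquad H=\sum_{i=1}^n\kappa_iu_i.$$

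Since $\lambda\ge1$, $\kappa_iu_i=\min\{u_i^2,\tau\min(u_i,\lambda)\}$. The ratio $\min(u,\lambda)/u^2$ decreases in $u$. So either the second term is the minimum for all $i\le m$, or the first is the minimum for all $i\ge m$. In both cases $H\ge4^jL$.

The function $T(y)=\sum_i\kappa_i[y_i]_{12\rho_i}$ is odd, nondecreasing in each coordinate and $\sqrt H$-Lipschitz. Moreover,

$$ET(G+12u)=\sum_i\kappa_i\int_0^{12u_i}P(|G_i+a|\le12\rho_i)\,da\ge0.49\cdot12H.$$

Thus $P\{T(G+12u)\le2.4H\}\le e^{-6H}$. Let $A$ be the set of $\xi$ with $T(\pm\xi+12u)>2.4H$ for both signs and all $(m,j,\lambda)$. Its complement has probability at most $2n(n+1)\sum_j\delta^{6\cdot4^j}\le\delta$. On a bounded set of $\xi$ the conditions hold automatically for large $j$, so $A$ is open.

Now let $t>0$ with $m=m(t)\ge1$, the case $m(t)=0$ being trivial. Then $t>t_{m0}$, so $t\le t_{mj}<2t$ for some $j$. For $\xi,\xi'\in A$, monotonicity gives

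$$4.8H\le T(\xi'+24tb)-T(\xi-24tb)\le\sum_i\kappa_i\min(|v_i|,24\rho_i)\le24\tau k_v(\lambda).$$

Hence $5k_v(\lambda)\ge S=\sum_{i\le m}\min(u_i,\lambda,u_i\lambda)$ at each of the chosen $\lambda$. As a function of $\lambda$, the last sum is piecewise linear with all its knots among these points. It vanishes at $0$ and is eventually constant. Since $k_v$ is concave and nondecreasing, $5k_v$ dominates it everywhere. Finally, this sum is at least $\Delta_t$. ∎

The next lemma adapts the total variation argument of robust statistics (Chen et al., 2018).

**Lemma B.2.** *If $P(G\in A)\ge1-\delta$ and $t>0$, there are $\xi,\xi'\in A$ such that $v=tb/4+\xi'-\xi$ satisfies $k_v\le\Delta_t$.*

*Proof.* Put $u=tb$, $m=m(t)$, $I=\{i\le m:u_i<1\}$ and $S=\sum_{i\in I}u_i$. Construct independent pairs $(\xi_i,\xi_i')$, with $\xi'_i$ standard normal, as follows.

- For $i>m$, take $\xi_i=\xi_i'+u_i/4$, so that $v_i=0$.
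- For $i\le m$ outside $I$, take $\xi_i=\xi'_i$, so that $v_i=u_i/4$.
- For $i\in I$, take a maximal coupling of $\xi_i\sim N(0,1)$ and $\xi_i'+u_i/4$. Then $P(v_i\ne0)\le u_i/10$. The two residual densities lie on opposite sides of $u_i/8$, so $v_i\ge0$ and $E|v_i|=u_i/4$.

By Markov's inequality, $\|v_I\|_{(0)}\le S$ and $\|v_I\|_1\le S$ both hold with probability at least $0.65$. On this event $k_{v_I}(\lambda)\le S\min(1,\lambda)$, and so $k_v\le\Delta_t$.

We have $P(\xi'\notin A)\le0.05$. Also $\xi\sim N(\mu,I_n)$ with $\|\mu\|^2\le L/16$, so the Cauchy–Schwarz inequality gives $P(\xi\notin A)\le(\delta e^{L/16})^{1/2}\le0.25$. The three required events therefore intersect. ∎

The last lemma is a version of K-divisibility (Brudnyi and Krugljak, 1991) for the pair $(\ell_0,\ell_1)$.

**Lemma B.3.** *If $k_v\le k+k'$ with $k,k'\in\mathcal P$, then $v=\theta-\theta'$ with $k_\theta\le4k$ and $k_{\theta'}\le4k'$.*

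*Proof.* Let $I$ be the set of indices with $k_v(|v_i|)\le2k(|v_i|)$. Let $\theta$ equal $v$ on $I$ and $0$ elsewhere. Fix $\lambda>0$. Among the values $|v_i|$ with $i\in I$, let $v_-$ be the largest below $\lambda$ and $v_+$ the smallest that is at least $\lambda$. Omitting any term whose value does not exist, we have

$$k_\theta(\lambda)\le k_v(v_-)+\frac\lambda{v_+}k_v(v_+)\le2k(v_-)+\frac{2\lambda}{v_+}k(v_+)\le4k(\lambda).$$

Every index outside $I$ satisfies $k_v(|v_i|)\le2k'(|v_i|)$, so the same argument applies to $\theta'=\theta-v$. ∎

**Proof of Theorem 2.** For (1), take $A$ from Lemma B.1, and call $(a,\vartheta)$ feasible if $y-ab-\vartheta\in A$. Two feasible pairs with $a'>a$ satisfy $\vartheta-\vartheta'=(a'-a)b+\xi'-\xi$ for some $\xi,\xi'\in A$. With $t=(a'-a)/48$, we obtain $5k_\vartheta+5k_{\vartheta'}\ge5k_{\vartheta-\vartheta'}\ge\Delta_t$.

By (3.2), the closed intervals with centre $a$ and radius $48r(5k_\vartheta)$ intersect pairwise. Let $\hat\alpha$ be the supremum of their left endpoints, or $0$ if all radii are infinite. It lies in every interval. It is measurable because $A$ is open, which makes the supremum lower semicontinuous in $y$. When $\xi\in A$, the true pair is feasible.

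For (2), let $k+k'\ge\Delta_t$. Lemmas B.2 and B.3 give $\theta+\xi=tb/4+\theta'+\xi'$ with $\xi,\xi'\in A$, $k_\theta\le4k$ and $k_{\theta'}\le4k'$. At this observation, the estimator is within $r(4k)$ of $0$ and within $r(4k')$ of $t/4$. ∎

**Proof of Corollary 2.** The function $r(k)=\sup\{t:\Delta_t(1)\le2k(1)\}$ is nondecreasing and satisfies (3.2). If $tb_*>2\sqrt{L/n}$, then $m(t)\ge n/4$ and $\Delta_t(1)\ge(n/4)\min(tb_*,1)$. Hence $b_*r(k)\le\max\{2\sqrt{L/n},8k(1)/n\}$ whenever $k(1)<n/8$. Apply Theorem 2(1), and note that $\min(|\theta_i|,1)\le|\theta_i|^q$. ∎

## C Proof of Theorem 3

**Lemma C.1.** *Let $\psi=\psi_{u,\tau}$, $F=F^-_\tau(u)$, $\mu\in[u,5u]$ and $\vartheta\in\mathbb R$. Then*

$$Ee^{-\psi(\mu+\vartheta+G_1)}\le\exp(\tau|\vartheta|^q-F/6).$$

*Proof.* Write $\rho=\rho^-_\tau(u)$. The mean of $\psi(\mu+\vartheta+G_1)$ is $F\sin\{\omega(\mu+\vartheta)\}/(4\omega u)$. Since $\omega u\le1/2$, we have $\omega\mu\in[\omega u,\pi-\omega u]$, and so $\sin(\omega\mu)\ge0.95\,\omega u$. The shift $\vartheta$ changes the mean by at most

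$$\frac F{4\omega u}\min(2,\omega|\vartheta|)\le\tau\rho^q\min(1,|\vartheta|/\rho)\le\tau|\vartheta|^q.$$

The squared Lipschitz constant of $\psi$ is $F^2e^{\omega^2}/(16u^2)$. With $v=u/\tau$, we have $e^{\omega^2}\le(e+v)^{1/4}$ and $F/u^2\le\min\{1,(e+v)^{1/2}/v\}$. Treating $v\le2$ and $v>2$ separately gives $Fe^{\omega^2}\le2u^2$. By concentration, the logarithm of the expectation is at most $\tau|\vartheta|^q-0.95F/4+F/16$. ∎

**Proof of part (1).** Let $J$ be the largest $j\le N$ with $\ell_j\le t^-_{24}(R)$. It exists because $\ell_0\le t^-_{24}(R)$. For $j>J$, monotonicity in $\tau$ gives $\tau_j<L/R$.

Let $j>J$ and $\ell_j\le|\alpha-a|\le5\ell_j$. By Lemma C.1, independence and symmetry, $T_j(a)$ has the strict sign of $\alpha-a$ except with probability at most $\exp(\tau_jR-4L)\le\delta^3$. At most ten such points $a$ lie in $\ell_j\mathbb Z$. All these signs are therefore correct with probability at least $1-10N\delta^3\ge1-\delta$.

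On this event, suppose that $j>J$ and $|\alpha-c_j|\le4\ell_j$. The points $c_j\pm\ell_j$ lie in $\ell_j\mathbb Z$. If the algorithm moves up, then $\alpha>c_j$. If it moves down, then $\alpha<c_j$. If it stays, then $|\alpha-c_j|<2\ell_j$. In each case $|\alpha-c_{j-1}|\le4\ell_{j-1}$. By induction $|\alpha-c_J|\le4\ell_J$, and the remaining moves total at most $4\ell_J$. ∎

The lower bound matches characteristic functions, following Cai and Jin (2010) and Kotekal and Gao (2025). We use a damped kernel so as to control exponential moments of $|\theta_i|^q$.

**Lemma C.2.** *Let $\nu\ge1$ and $0<u\le1/\nu$. There are random variables $\vartheta_0,\vartheta_1$, independent of $G_1$, such that*

$$\mathrm{KL}(u+\vartheta_1+G_1\,\|\,\vartheta_0+G_1)\le Cu^2e^{-\nu^2},\qquad Ee^{|\vartheta_l|^q}\le1+Cu\nu^{1-q},\quad l=0,1.$$

*Proof.* Fix an even Schwartz function $\chi$ whose Fourier transform $\hat\chi$ takes values in $[0,1]$ and equals $1$ on $[-16,16]$. Put $g(v)=\nu\chi(\nu v)e^{-4v^2}$ and $U=\phi-g*\phi$.

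We have $\hat g(\omega)=E\hat\chi\{(\omega+\sqrt8G_1)/\nu\}\in[0,1]$. Thus $1-\hat g(\omega)\le2e^{-4\nu^2}$ for $|\omega|\le8\nu$, and Fourier inversion gives $|U'|\le Ce^{-4\nu^2}$.

Next, $|\phi'(y)|\le Ce^{-4y^2/9}$ and $4v^2+\frac49(y-v)^2\ge\frac25y^2$, so $|U'(y)|\le Ce^{-2y^2/5}$. The geometric mean of the two bounds, with weights $1/8$ and $7/8$, is $Ce^{-\nu^2/2-7y^2/20}$. Since $u\le1$,

$$|U(y-u)-U(y)|\le Cu\,e^{-\nu^2/2}e^{-y^2/3}.\tag{C.1}$$

Let $\eta=g(\cdot-u)-g$. Its positive and negative parts have the same integral $p$. Let $\vartheta_0$ have an atom of mass $1/(1+p)$ at $0$ and the density $\eta_+/(1+p)$ elsewhere. Let $u+\vartheta_1$ have an atom of the same mass at $u$ and the density $\eta_-/(1+p)$ elsewhere.

After convolution with $\phi$, the two densities differ by $\{U(y-u)-U(y)\}/(1+p)$, and that of $\vartheta_0+G_1$ is at least $\phi/(1+p)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (C.1) proves the first claim.

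Finally, $|g'(v)|\le C\nu^2(1+\nu|v|)^{-3}e^{-4v^2}$. Since $u\nu\le1$,

$$|\eta(v)|+|\eta(v+u)|\le Cu\nu^2(1+\nu|v|)^{-3}e^{-v^2}.$$

Integrating against $e^{|v|^q}-1\le C|v|^qe^{v^2}$ proves the second claim. ∎

**Proof of part (2).** Put $\tau=L/R$, $u_i=tb_i$, $F_i=F^-_\tau(u_i)$ and $\nu_i^2=\log(e+u_i/\tau)$, so that $\sum_iF_i\le D_0L$. We define product priors on $\theta$ under $\alpha=0$ and under $\alpha=t$.

- If $F_i=u_i^2$, take $\theta_i=0$ under both. The divergence is $F_i/2$.
- If $F_i<u_i^2$ and $u_i\nu_i\ge1$, take $\theta_i=0$ and $\theta_i=-u_i$, respectively. The divergence is zero and $u_i^q=F_i/\tau$.
- Otherwise $F_i=\tau u_i\nu_i^{1-q}<u_i^2$ and $u_i\nu_i<1$, which forces $\tau<1$. Use Lemma C.2. The divergence is at most $C\tau u_i\le CF_i$, and $Ee^{|\theta_i|^q}\le1+CF_i/\tau$.

Let $P_0,P_1$ be the resulting laws of $y$, and choose $D_0$ with $CD_0\le1/20$. Then $\mathrm{KL}(P_1\|P_0)\le L/20$.

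Under $\alpha=t$, Markov's inequality gives $\|\theta\|_{(q)}\le R$ with probability at least $0.95$. Under $\alpha=0$, we have $\theta=0$ unless the third case occurs. If it does, then $R>L$ and

$$P(\|\theta\|_{(q)}>R)\le e^{-R+R/20}\le\delta^{0.95}.$$

For an estimator with the stated accuracy, the event $\mathcal E=\{\hat\alpha\ge t/2\}$ would have $P_0(\mathcal E)\le2\delta^{0.95}$ and $P_1(\mathcal E)\ge0.9$. The data processing inequality would give

$$\mathrm{KL}(P_1\|P_0)\ge0.9(0.95L-\log2)-\log2>L/20,$$

because $L\ge\log20$. This is a contradiction. ∎

## D Proofs for Section 4

**Proof of Proposition 2.** Put $l=\Lambda/2$. Minimizing the objective of ZZL over $\vartheta$ leaves a penalized Huber loss (see She and Owen, 2011). It is convex in $a$, with derivative

$$2l-2\sum_ib_i[y_i-ab_i]_l\qquad\text{at }a>0.$$

Take $a=l\sqrt{m/2}$. For $i\le m$, $y_i-ab_i=3.5l+\xi_i$, and all these values exceed $l$ with probability tending to one. The first $m$ terms of the sum then total $a$. The other terms total at least $\sum_{i>m}b_i[\xi_i]_l-a/2$, where the random sum is centred and has variance at most $1/2$.

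The derivative is therefore at most $2l-a+O_p(1)$, which is negative with probability tending to one. On that event $\hat\alpha_{\rm ZZL}\ge a=\Lambda\sqrt{m/8}$. The second claim is Corollary 2 with $b_*=(2n)^{-1/2}$ and $k_\theta(1)=m$. ∎

**Proof of Proposition 3.** Let $V=x^\top\Sigma^{-1}x$. Given $\mathbf XQ_x$, the matrix $\Gamma_{\rm eg}$ is fixed and $\mathbf Xx$ is normal with covariance $\|x\|^4V^{-1}I_n$. The entries of $\Gamma_{\rm eg}^\top\mathbf Xx$ are thus conditionally independent and normal.

Each entry is smaller in absolute value than a quarter of its standard deviation with probability at most $0.2$. By Hoeffding's inequality, with probability at least $1-e^{-0.18n}$, at least half of the $|b_i|$ are at least

$$b_*=\frac{\|x\|^2}{4\sqrt V\,\|\mathbf Xx\|}.$$

Applying Corollary 2 conditionally on $\mathbf X$ gives $|\hat\gamma_x-\gamma_x|\le C\sigma\sqrt V\{\sqrt{L/n}+\|\theta\|_{(q)}/n\}$. It remains to substitute $L=3\log n$ and $\|\theta\|_{(q)}=(\sqrt n/\sigma)^qR_q$. ∎
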